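\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,tcolorbox,hyperref}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\spara}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Lm}{\mathcal{L}_m}

\begin{document}
\title{Forests Minimize Polarization and Disagreement\\ under a Total Weight Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A link between two people with different views brings their opinions closer, but it also exposes them to conflict. We study this trade-off in the Friedkin-Johnsen model:
\begin{quotation}
\noindent A planner knows the innate opinions of $n$ agents and must spread a fixed total weight over undirected links. Which network minimizes $\rho\cdot{}${\em polarization}${}+{}${\em disagreement}, and how hard is it to find?
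\end{quotation}
For $\rho=1$, Musco, Musco, and Tsourakakis showed that the problem is convex and that $O(n/\epsilon^2)$ edges give a $(1+\epsilon)$-approximation. They left the approximability of the non-convex weighted objective open.

We prove that for every $\rho\ge0$ the exact optimum is attained by a forest. For $\rho>0$, a spanning tree comes arbitrarily close if connectivity is required, and $n-2$ edges do not guarantee any finite approximation factor. For $\rho=1$ we describe all optimal networks and construct one with $O(n)$ arithmetic operations. For every other fixed rational $\rho>0$, the problem is strongly NP-hard. It has a polynomial-time approximation scheme, but no fully polynomial one unless $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Online platforms decide who hears from whom. A platform that links only like-minded users keeps conflict low and leaves the population divided. One that links opposing camps narrows the divide, at the cost of friction on every such link. Musco, Musco, and Tsourakakis \cite{MMT} turned this tension into a network design problem under Friedkin-Johnsen dynamics \cite{FJ}. We consider it with an arbitrary weight $\rho\ge 0$ on polarization. Formal definitions appear in Section~\ref{subsec:defs}.

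\begin{tcolorbox}
\begin{problem}\label{prob}
The input consists of $n$ innate opinions and a budget $m>0$. Choose nonnegative real weights on the pairs of agents, summing to $m$, so that $\rho\cdot\text{polarization}+\text{disagreement}$ is as small as possible at equilibrium.
\end{problem}
\end{tcolorbox}

The main result of \cite{MMT} concerns $\rho=1$. The problem is then a convex program in $\binom n2$ variables, and spectral sparsification \cite{BSS} of its solution gives a $(1+\epsilon)$-approximation with $O(n/\epsilon^2)$ edges. The same paper shows that convexity can fail for other $\rho$, and asks how well that objective can be approximated. We improve the sparsity, the accuracy and the running time in their result, and we answer their question.

\spara{$\bullet$ An Exact Solution in Linear Time.} For $\rho=1$, the optimal equilibrium is obtained by clipping the innate opinions to an interval. The optimal networks are exactly the bipartite graphs that join the agents above this interval to the agents below it with prescribed weighted degrees. An optimal forest can be built with $O(n)$ arithmetic operations (Theorem~\ref{thm:exact}).

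\spara{$\bullet$ Optimal Forests for Every Weighting.} For every $\rho\ge0$, and also for polarization alone, some optimal network is a forest. This remains true when only a given set of links is permitted (Theorem~\ref{thm:forest}). Thus $n-1$ edges with no error replace $O(n/\epsilon^2)$ edges with error $\epsilon$. For $\rho>0$, a spanning tree achieves any factor $1+\epsilon$ if the network must be connected, and the number $n-1$ cannot be lowered for any approximation factor (Corollary~\ref{cor:tree}).

\spara{$\bullet$ The Complexity of the Non-convex Objective.} The case $\rho=0$ is solved by a single edge. For every fixed rational $\rho>0$ other than $1$, Problem~\ref{prob} is strongly NP-hard and has no fully polynomial-time approximation scheme (FPTAS) unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:hard}). For every fixed rational $\rho>0$ it has a polynomial-time approximation scheme (PTAS) whose output has at most $n$ edges (Theorem~\ref{thm:ptas}). Both theorems concern Problem~\ref{prob} as stated, with all pairs available. The PTAS has a very large exponent and is not meant for practical use.

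\spara{Roadmap.} Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:proposed} contains the results and their proofs, and Section~\ref{sec:concl} lists open questions. The paper is theoretical and reports no experiments.

\spara{Notation.} The agents are $[n]$, with $n\ge2$. For an oriented pair $e=(i,j)$, the vector $\chi_e$ has entry $1$ at $i$, entry $-1$ at $j$, and zeros elsewhere. We identify a graph with weights $w_e\ge0$ with its Laplacian $L=\sum_e w_e\chi_e\chi_e^T$. Its edges are the pairs of positive weight, and $|L|=\sum_e w_e$ is its total weight. Let $\Lm=\{L:|L|=m\}$. The eigenvalues of any $L\in\Lm$ lie in $[0,2m]$. We write $\|x\|$ for the Euclidean norm, $x(C)=\sum_{i\in C}x_i$, and $t_+=\max(t,0)$. Constants in $O(\cdot)$ depend at most on $\rho$.

\section{Related Work}
\label{sec:related}
To our knowledge, the guarantees of \cite{MMT} are the best that have been stated for Problem~\ref{prob}, and neither hardness nor an approximation scheme was known for $\rho\ne1$.

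\spara{Optimizing over graph topologies.} Yi and Patterson \cite{YP} extend the convexity of the equally weighted index to agents with different susceptibilities. Zhu, Bao, and Zhang \cite{ZBZ} minimize that index by adding $k$ links to a given network, and Sun et al.\ \cite{SSZZ} give sampling algorithms for the same task. R\'acz and Rigobon \cite{RR} study polarization alone. They show that it is non-convex, compute its gradient, and propose greedy heuristics. Gaitonde, Kleinberg, and Tardos \cite{GKT} show that the complete graph is the best design against adversarial opinions. Our forests, in contrast, are tailored to a known opinion vector.

\spara{Optimizing over opinions.} Chen and R\'acz \cite{CR} consider an adversary who changes innate opinions in order to increase polarization, disagreement, or a weighted sum. Matakos et al.\ \cite{MTT} and Tu et al.\ \cite{TNG} prove NP-hardness for problems in which $k$ agents are selected. Problem~\ref{prob} has no such cardinality constraint: its feasible set is a simplex.

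\spara{Optimal experimental design.} For $\rho=1$, Problem~\ref{prob} is an instance of Bayesian $c$-optimal design. Chaloner \cite{Cha}, building on Elfving \cite{Elf}, characterized such designs geometrically and bounded their support. Sagnol and Pauwels \cite{SP} reformulated them as least squares problems with a squared lasso penalty. The existence of an exact optimum with $O(n)$ edges at $\rho=1$ can be deduced from this theory, and the certificate in Theorem~\ref{thm:exact} is an instance of its duality. Our contribution at $\rho=1$ is the explicit solution and the linear-time algorithm. That theory does not cover the non-convex objectives.

\spara{Algorithmic tools.} We use several classical ideas: the north-west corner rule and cycle cancelling for transportation problems, linear-time selection \cite{BFPRT} combined with breakpoint search in the style of Brucker \cite{Bru}, and a random threshold in the spirit of the shifting technique \cite{HM}.

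\section{Proposed Method}
\label{sec:proposed}
\subsection{Polarization and Disagreement}
\label{subsec:defs}
On a network $L$, innate opinions $s$ lead to the Friedkin-Johnsen equilibrium $z=(I+L)^{-1}s$. As in \cite{MMT}, {\em disagreement} is $z^TLz$ and {\em polarization} is the squared norm of $z$ after its mean is subtracted. Adding a constant to all of $s$ changes neither quantity, and scaling $s$ multiplies both by the same factor. We may therefore drop the usual restriction $s\in[0,1]^n$ and assume throughout that $\sum_is_i=0$ and $s\neq0$. Then $\sum_i z_i=0$ as well. Since $Lz=s-z$, Problem~\ref{prob} reads as follows.

\begin{tcolorbox}
\vspace{-.5em}
\begin{equation}\label{eq:obj}
\OPT_\rho=\min_{L\in\Lm}F_\rho(L),\qquad F_\rho(L)=\rho\|z\|^2+z^TLz=(\rho-1)\|z\|^2+s^Tz .
\end{equation}
\end{tcolorbox}

\noindent In particular, the objective depends on $L$ only through $z$. We allow disconnected graphs, so the minimum exists by compactness. The infimum over connected graphs, which are the feasible set in \cite{MMT}, is the same by continuity, but it need not be attained.

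We need two standard facts. First, for every vector $r$,
\begin{equation}\label{eq:var}
r^T(I+L)^{-1}r=\max_v\ \big(2r^Tv-\|v\|^2-v^TLv\big),
\end{equation}
and the unique maximizer is $v=(I+L)^{-1}r$. For $r=s$ the left side is $F_1(L)$. The second fact is the north-west corner rule.

\begin{proposition}\label{prop:flow}
If $\sum_id_i=0$, then $O(n)$ operations suffice to find flows $f_{ij}\ge0$ on pairs with $d_i>0>d_j$ such that $\sum f_{ij}\chi_{ij}=d$, $\sum f_{ij}=\|d\|_1/2$, and the support of $f$ is a forest.
\end{proposition}
\begin{proof}
Repeatedly take a node with remaining surplus and a node with remaining deficit, and send the smaller of the two amounts. Each step exhausts an endpoint, which receives no later edge. So there are fewer than $n$ steps, and no edge can be the earliest edge of a cycle.
\end{proof}

\subsection{Optimizing over Graph Topologies}
We begin with equal weights.

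\begin{theorem}\label{thm:exact}
There is a unique pair $a<b$ such that
\begin{equation}\label{eq:clip}
\sum_i(s_i-b)_+=\sum_i(a-s_i)_+=m(b-a).
\end{equation}
Let $z^\circ_i=\min(b,\max(a,s_i))$. Then $\OPT_1=\|z^\circ\|^2+m(b-a)^2$. A graph is optimal for $\rho=1$ if and only if each edge joins $\{i:s_i>b\}$ to $\{j:s_j<a\}$ and each node $i$ has weighted degree $|s_i-z_i^\circ|/(b-a)$. An optimal forest can be computed with $O(n)$ arithmetic operations and comparisons.
\end{theorem}

\begin{proof}
Let $G(t)=\sum_i(s_i-t)_+$ and $H(t)=\sum_i(t-s_i)_+$. For $q\ge0$ there are unique $b(q)\le\max_i s_i$ and $a(q)\ge\min_i s_i$ with $G(b(q))=H(a(q))=q$. The function $m(b(q)-a(q))-q$ is continuous and strictly decreasing, is positive at $0$, and tends to $-\infty$. Its unique root $q>0$ gives the unique solution of \eqref{eq:clip}.

\emph{Optimality.} We have $(s-z^\circ)^Tz^\circ=q(b-a)=m(b-a)^2$. By \eqref{eq:var}, every $L\in\Lm$ satisfies
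\begin{equation}\label{eq:cert}
\begin{aligned}
F_1(L)&\ge 2s^Tz^\circ-\|z^\circ\|^2-z^{\circ T}Lz^\circ\\
&\ge 2s^Tz^\circ-\|z^\circ\|^2-m(b-a)^2=\|z^\circ\|^2+m(b-a)^2 .
\end{aligned}
\end{equation}
The second inequality is tight exactly when every edge joins a node with $z^\circ_i=b$ to a node with $z_j^\circ=a$. The first is tight exactly when $Lz^\circ=s-z^\circ$. Together these are the conditions in the statement. Apply Proposition~\ref{prop:flow} to $d=s-z^\circ$ and set $w=f/(b-a)$. This forest meets the conditions and has total weight $q/(b-a)=m$.

\emph{Running time.} It remains to find $a$ and $b$. Keep one list of the opinions not yet classified as $\le a$ or $\ge a$, and a second such list for $b$. Let $\alpha$ and $\beta$ be their respective medians, and compare the three numbers
\[
G(\beta),\qquad H(\alpha),\qquad m(\beta-\alpha).
\]
If $G(\beta)$ is a largest one, then $\beta\le b$. Indeed, $\beta>b$ would give $H(\alpha)\le G(\beta)<q$, hence $\alpha<a$, hence $m(\beta-\alpha)>q>G(\beta)$. In the same way, $\beta\ge b$ if $G(\beta)$ is smallest, $\alpha\ge a$ if $H(\alpha)$ is largest, and $\alpha\le a$ if $H(\alpha)$ is smallest. One of these four cases always occurs, so we can classify and discard at least half of one list.

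For each list we store the count and the sum of the opinions discarded at either end. The new median of the shortened list, and its value of $G$ or $H$, then take time linear in the length of that list \cite{BFPRT}. The other list is not touched. The total cost is $O(n)$.

Suppose the list for $b$ empties first; the other case is symmetric. We then know a nonempty set $S$ with $q=s(S)-|S|b$. The function
\[
\alpha\mapsto m\Big(\frac{s(S)-H(\alpha)}{|S|}-\alpha\Big)-H(\alpha)
\]
is strictly decreasing and vanishes at $a$, so its sign lets us keep halving the remaining list. Once both lists are empty, $a$ and $b$ are known affine functions of $q$, and $q=m(b-a)$ determines $q$.
\end{proof}

For example, take the opinions $(0,0,1)$ and $m=1$, as in \cite{MMT}. Before centering, the thresholds are $1/5$ and $3/5$. The optimal network joins the third agent to each of the others with weight $1/2$. Its value is $4/15$, whereas the best single link gives $1/3$.

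Because $\sum_is_i=0$, we have $2s^Tz^\circ\le\|s\|_1(b-a)$. The last line of \eqref{eq:cert} thus gives a bound that we use twice below:
\begin{equation}\label{eq:l1}
\OPT_1\le\|s\|_1(b-a)-m(b-a)^2\le\frac{\|s\|_1^2}{4m}.
\end{equation}

\spara{Sparsity without convexity.} For general $\rho$ we have no dual certificate. However, we can push flow around a cycle without changing the equilibrium. The next proof shows that, at an optimum, this also preserves the total weight, apart from a degenerate case in which two edges suffice.

\begin{theorem}\label{thm:forest}
Let the objective be $F_\rho$ for any $\rho\ge0$, or the polarization $\|z\|^2$. Let $E$ be any nonempty set of pairs. The minimum over graphs in $\Lm$ whose edges lie in $E$ is attained by a forest.
\end{theorem}

\begin{proof}
Write the objective as $\Phi(z)=\kappa\|z\|^2+\sigma s^Tz$, where $(\kappa,\sigma)$ is $(\rho-1,1)$ or $(1,0)$. Let $L$ be a minimizer with the fewest edges, let $z$ be its equilibrium, and put
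\[
y=(I+L)^{-1}(2\kappa z+\sigma s)=\sigma z+2\kappa(I+L)^{-1}z .
\]
If $L'$ has equilibrium $z'$, then $(I+L)(z'-z)=-(L'-L)z'$. Therefore
\begin{equation}\label{eq:change}
\Phi(z')-\Phi(z)=-y^T(L'-L)z'+\kappa\|z'-z\|^2 .
\end{equation}
In particular, the derivative of the objective in $w_e$ at $L$ is $-(\chi_e^Tz)(\chi_e^Ty)$. Weight can be moved in both directions between any two edges of $L$. Hence $(\chi_e^Tz)(\chi_e^Ty)$ has the same value $\lambda$ on all edges of $L$.

\emph{Case $\lambda\ne0$.} Suppose $L$ has a cycle $C$, oriented so that $\sum_{e\in C}\chi_e=0$. For $e\in C$ set $\delta_e=1/(\chi_e^Tz)=\chi_e^Ty/\lambda$, and set $\delta_e=0$ elsewhere. Then
\[
\sum_{e}\delta_e\chi_e\chi_e^Tz=\sum_{e\in C}\chi_e=0,
\qquad
\sum_{e}\delta_e=\frac1\lambda\sum_{e\in C}\chi_e^Ty=0 .
\]
So the weights $w+t\delta$ have the same equilibrium and the same total as $w$ while they remain nonnegative. Some $\delta_e$ is negative. Increasing $t$ until a weight reaches zero gives a minimizer with fewer edges, a contradiction.

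\emph{Case $\lambda=0$.} Let $E_0$ be the set of edges of $L$ with $\chi_e^Tz=0$, and let $E_1$ be the set of its other edges. Moving all the weight of $E_0$ to one of its edges does not change $z$, so $|E_0|\le1$. If $\kappa\ge0$, consider
\[
0=\lambda m=z^TLy=\sigma z^TLz+2\kappa z^TL(I+L)^{-1}z .
\]
Both $L$ and $L(I+L)^{-1}$ are positive semidefinite with kernel $\ker L$, and $(\kappa,\sigma)\neq(0,0)$. Hence $z^TLz=0$ and $E_1$ is empty. If $\kappa<0$, note that $\chi_e^Ty=0$ on $E_1$. Moving all the weight of $E_1$ to one of its edges gives a graph $L'$ with $(L'-L)y=0$. By \eqref{eq:change} it is no worse than $L$, so $|E_1|\le1$. In both situations $L$ has at most two edges and is a forest.
\end{proof}

\begin{corollary}\label{cor:tree}
Let $\rho>0$. For every $\epsilon>0$, some spanning tree $L\in\Lm$ has $F_\rho(L)\le(1+\epsilon)\OPT_\rho$. On the other hand, for every $n\ge3$ and every $K\geq 1$ there is an instance in which all graphs in $\Lm$ with at most $n-2$ edges have $F_\rho>K\cdot\OPT_\rho$.
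\end{corollary}
\begin{proof}
Extend an optimal forest to a spanning tree and move a small amount of weight to the new edges. The first claim follows from continuity and $\OPT_\rho>0$.

For the second, center the opinions $(1,0,\dots,0)$. A graph with at most $n-2$ edges has a component that avoids node $1$. On this component $z_i=-1/n$, so $F_\rho\ge\rho/n^2$. By \eqref{eq:l1}, $\OPT_\rho\le\max(1,\rho)/m$. Now take $m$ large.
\end{proof}

\subsection{Hardness of the Weighted Objective}
The weight $\rho=0$ is easy. With $\Delta=\min_{i\ne j}|s_i-s_j|$, every $L\in\Lm$ satisfies
\[
F_0(L)=s^TL(I+L)^{-2}s\ge \frac{s^TLs}{(1+2m)^2}\ge\frac{m\Delta^2}{(1+2m)^2},
\]
and a single edge between a closest pair attains this bound. Apart from $0$ and $1$, every rational weight is hard.

\begin{theorem}\label{thm:hard}
Fix a rational $\rho>0$ with $\rho\ne1$. It is NP-hard to decide whether $\OPT_\rho\le\theta$, even when $m$, the entries of $s$, and the numerator and denominator of $\theta$ are integers bounded by a polynomial in $n$. Unless $\mathrm P=\mathrm{NP}$, Problem~\ref{prob} has no FPTAS for this $\rho$.
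\end{theorem}

The idea is that, under a large budget, the heavy edges of a good network split the agents into groups whose opinions sum to zero. For $\rho\ne1$, a lower-order term of the objective rewards separating groups that have different proportions of positive agents.

\begin{proof}
We reduce from \textsc{3-Partition}. The input is a list of positive integers $c_1,\dots,c_{3k}$ with sum $kB$, where $k\ge2$. The question is whether they can be split into $k$ triples of sum $B$. This is NP-complete even when $B$ is bounded by a polynomial in $k$ \cite{GJ}. By adding $kB+1$ to each item and $3(kB+1)$ to the target, we may assume that every set of items with sum $jB$, for an integer $0\le j\le k$, has exactly $3j$ members.

\emph{Construction.} Let $N=N_0k^4$, where $N_0$ is a sufficiently large integer depending only on $\rho$. For $i\in[k]$ put
\[
\tau_i=2i-k-1,\qquad p_i=N+\tau_i-1,\qquad q_i=N-\tau_i-3,
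\]
and let $U_1=kB+1$ and $U_2=kNU_1$. Note that $\sum_i\tau_i=0$. Define an integer vector $u$ on four kinds of nodes:
\begin{itemize}
\item $3k$ {\em items}, with values $-c_j$;
\item $\sum_ip_i$ {\em positive fillers}, each with value $U_1$;
\item $\sum_iq_i$ {\em negative fillers}, each with value $-U_2$;
\item $k$ {\em heads}, of which the $i$-th has value $B-p_iU_1+q_iU_2>0$.
\end{itemize}
There are $n=2kN$ nodes, and $u$ sums to zero. Set $s=n^{10}u$, $m=\|s\|_1/2$, and $h=\frac12\sign(s)$. Finally, let
\[
\gamma=\frac{(\rho-1)^2}{\rho},\qquad A=\frac1{2N}\sum_i\tau_i^2,\qquad M=m+\frac{(\rho-2)n}4,\qquad \theta=M-\gamma A+\frac{\gamma}{2N}.
\]
Here $\gamma>0$, and $\theta\le M$ because $A\ge1/N$. All these numbers are polynomially bounded.

\emph{Zero-sum sets.} Let $C$ be a set of nodes with $u(C)=0$. Suppose it consists of the heads in $J\subseteq[k]$, of $p'$ positive and $q'$ negative fillers, and of items of total size $c'$. Then
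\[
(|J|B-c')+(p'-p(J))U_1+(q(J)-q')U_2=0 .
\]
The first term is less than $U_1$ in absolute value, and the first two together are less than $U_2$. Thus $q'=q(J)$, $p'=p(J)$ and $c'=|J|B$, so $C$ contains $3|J|$ items. It follows that $|C|=2N|J|$ and $h(C)=\tau(J)$.

Consider a partition of the nodes into nonempty zero-sum blocks, and let $Q$ be the orthogonal projection that averages a vector over each block. Summing over the head sets $J$ of the blocks gives
\begin{equation}\label{eq:Qh}
\|Qh\|^2=\sum_J\frac{\tau(J)^2}{2N|J|}=A-\frac1{2N}\sum_J\sum_{i\in J}\Big(\tau_i-\frac{\tau(J)}{|J|}\Big)^2 .
\end{equation}
A partition with one head per block exists exactly in yes-instances, and it has $\|Qh\|^2=A$. Distinct $\tau_i$ differ by at least $2$, so every other partition has $\|Qh\|^2\le A-1/N$.

\emph{An identity.} Let $L\in\Lm$ have equilibrium $z$, and put $x=z-h$. We have $z^TLz=x^TLx+2h^T(s-z)-h^TLh$, as well as $h^Ts=m$ and $\|h\|^2=n/4$. Hence
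\begin{equation}\label{eq:id}
F_\rho(L)=M+(m-h^TLh)+x^TLx+\rho\|x\|^2+2(\rho-1)h^Tx .
\end{equation}
The term $m-h^TLh$ is nonnegative. It vanishes if every edge joins nodes of opposite sign.

\emph{No-instances have $\OPT_\rho>\theta$.} Suppose $F_\rho(L)\le\theta$. Since $\theta\le M$, \eqref{eq:id} gives
\[
x^TLx+\rho\|x\|^2\le|\rho-1|\sqrt n\,\|x\| .
\]
Therefore $\|x\|^2$, $\|z\|^2$ and $x^TLx$ are all $O(n)$. Call an edge {\em heavy} if its weight is at least $n^7$, and partition the nodes into the components of the graph of heavy edges. For a component $C$, summing $s=z+Lz$ over $C$ gives
\[
|s(C)|\le|z(C)|+\sum_{i\in C,\,j\notin C}w_{ij}|z_i-z_j|=O(n^{9.5}).
\]
As $s(C)$ is a multiple of $n^{10}$ and $n$ is large, $s(C)=0$. Let $Q$ be the projection for this partition. By Cauchy-Schwarz along a heavy path, $x$ varies by at most $(n\cdot x^TLx/n^7)^{1/2}=O(n^{-2.5})$ within a component. Thus $|h^T(x-Qx)|=O(n^{-1.5})$, and \eqref{eq:id} yields
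\[
F_\rho(L)-M\ge\rho\|Qx\|^2+2(\rho-1)(Qh)^TQx-O(n^{-1.5})\ge-\gamma\|Qh\|^2-O(N^{-1.5}).
\]
Together with $F_\rho(L)\le\theta$, this gives $\|Qh\|^2\ge A-\frac1{2N}-O(N^{-1.5})>A-\frac1N$. By \eqref{eq:Qh}, the instance is a yes-instance.

\emph{Yes-instances have $\OPT_\rho\le\theta-\gamma/(4N)$.} Let $C_1,\dots,C_k$ be a partition into zero-sum blocks with head $i$ in $C_i$, and let $Q$ be its projection. Set
\[
x^0=\frac{1-\rho}{\rho}Qh,\qquad z^0=h+x^0,\qquad d=s-z^0 .
\]
Then $\|x^0\|_\infty=O(k/N)$ and $d(C_i)=-\tau_i/\rho$. Each $d_j$ has the sign of $s_j$, and $|d_j|\ge n^{10}/2$.

Run the rule of Proposition~\ref{prop:flow} on $d$ inside each block until no surplus or no deficit remains there, and then run it on what is left. All flow goes from positive to negative nodes, and the total flow between blocks is $O(k^2)$. Let $L^0$ have weights $f_{ij}/(z^0_i-z^0_j)$. The denominators equal $1$ inside blocks and $1\pm O(k/N)$ between blocks. Consequently
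\[
(I+L^0)z^0=s,\qquad x^{0T}L^0x^0=O(k^4/N^2),\qquad |L^0|=m\pm O(n).
\]
Some edge $e$ inside a block has weight at least $n^9/4$. Add $\delta=m-|L^0|$ to its weight. The result is a graph $L\in\Lm$ with $w_e\ge n^9/8$, $h^TLh=m$, and $x^{0T}Lx^0=x^{0T}L^0x^0$.

Orient $e$ so that $\chi_e^Tz^0=1$. The equilibrium of $L$ is $z^0+\xi$, where $\xi=-\delta(I+L)^{-1}\chi_e$. By \eqref{eq:var}, $\chi_e^T(I+L)^{-1}\chi_e\le1/w_e$, so $\xi^T(I+L)\xi\le\delta^2/w_e=O(n^{-7})$. Substitute $x=x^0+\xi$ in \eqref{eq:id} and use $\rho\|x^0\|^2+2(\rho-1)h^Tx^0=-\gamma A$. For large $N_0$ we get
\[
F_\rho(L)\le M-\gamma A+O(k^4/N^2)+O(n^{-3})\le\theta-\frac\gamma{4N}.
\]

This proves NP-hardness. The gap $\gamma/(4N)$ is an inverse polynomial fraction of $\theta$, so an FPTAS would also distinguish the two cases.
\end{proof}

\subsection{Approximating the Weighted Objective}

\begin{theorem}\label{thm:ptas}
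Fix a rational $\rho>0$ and $\epsilon>0$. Given rational $s$ and $m$, one can compute in polynomial time a graph $L\in\Lm$ with at most $n$ edges and $F_\rho(L)\le(1+\epsilon)\OPT_\rho$.
\end{theorem}

It suffices to achieve the factor $1+O(\epsilon)$ when $1/\epsilon$ is an integer that is sufficiently large in terms of $\rho$. If $m\le\epsilon$, then every $L\in\Lm$ has
\[
F_\rho(L)=s^T(\rho I+L)(I+L)^{-2}s=(1\pm O(\epsilon))\rho\|s\|^2,
\]
and any single edge will do. So assume $m>\epsilon$. Using Theorem~\ref{thm:exact}, scale $s$ by a power of two so that $m\le\OPT_1\le4m$. The ratio $F_\rho/F_1$ always lies between $\min(1,\rho)$ and $\max(1,\rho)$. Hence $\OPT_\rho=\Theta(m)$, and we can afford an additive error of $O(\epsilon m)$.

We replace the equilibrium equation and the budget by penalties. For an integer $t\ge1$, a graph $L$ of any total weight, and a vector $v\in[-t,t]^n$, define
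\[
\Psi_t(L,v)=\rho\|v\|^2+v^TLv+\frac t{\epsilon^2}\,\|s-v-Lv\|_1+\frac1\epsilon\,\big||L|-m\big| .
\]
Three lemmas follow. The first turns a good pair $(L,v)$ into a good network. The second shows that a good pair exists with $t$ independent of $n$. The third finds such a pair.

\begin{lemma}\label{lem:repair}
Given a rational pair with $\Psi_t(L,v)\le2\,\OPT_\rho$, one can compute in polynomial time a graph $L'\in\Lm$ with $F_\rho(L')\le\Psi_t(L,v)+O(\epsilon m)$.
\end{lemma}
\begin{proof}
Let $\bar v$ and $r$ be the mean-centered versions of $v$ and $s-v-Lv$. Then $s=(I+L)\bar v+r$. The hypothesis gives $\|r\|_1=O(\epsilon^2m/t)$, $|L|=(1\pm O(\epsilon))m$, and $v^TLv=O(m)$.

Let $K$ be the graph of Theorem~\ref{thm:exact} for the opinions $r$ and the budget $\mu=\epsilon^2m/t^2$. If $r=0$, take any graph of weight $\mu$. By \eqref{eq:l1} and $\|v\|_\infty\le t$,
\[
r^T(I+K)^{-1}r\le\frac{\|r\|_1^2}{4\mu}=O(\epsilon^2m),\qquad v^TKv\le4t^2\mu=4\epsilon^2m .
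\]
Set $L'=cL+K$, where $c=(m-\mu)/|L|=1\pm O(\epsilon)$. Then $L'\in\Lm$. Write its equilibrium as $\bar v+\xi$, so that
\[
(I+L')\xi=r+(1-c)Lv-Kv .
\]
Multiply by $\xi^T$ and apply Cauchy-Schwarz to the three terms, using the forms $I+K$, $cL$ and $K$ respectively. Each of these forms is at most $I+L'$, so
\[
\sqrt{\xi^T(I+L')\xi}\le\sqrt{r^T(I+K)^{-1}r}+|1-c|\sqrt{v^TLv/c}+\sqrt{v^TKv}=O(\epsilon\sqrt m).
\]
The triangle inequality for the norm defined by $\rho I+L'$ now gives
\[
\sqrt{F_\rho(L')}\le\sqrt{\rho\|v\|^2+c\,v^TLv+v^TKv}+O(\epsilon\sqrt m).
\]
Squaring proves the lemma.
\end{proof}

\begin{lemma}\label{lem:range}
There are an integer $t\le t_{\max}:=3^{1/\epsilon^3}/\epsilon$, a forest $L$, and $v\in[-t,t]^n$ such that $\Psi_t(L,v)\le\OPT_\rho+O(\epsilon m)$.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:forest} there is an optimal forest $L^*$. Let $w$ be its weights, $z$ its equilibrium, and $g_e=|\chi_e^Tz|$. Both $\|z\|^2$ and $\sum_ew_eg_e^2$ are $O(m)$. By Cauchy-Schwarz, so is $\sum_ew_eg_e$.

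Draw $R$ from the interval $[1/\epsilon,\ \exp(1/\epsilon^3)/\epsilon]$ with density $\epsilon^3/R$. For any interval $J$, the expectation of $R\cdot\mathbf 1[R\in J]$ is at most $\epsilon^3$ times the length of $J$. Let $U=\{i:|z_i|>R\}$, and let $\partial U$ be the set of edges with exactly one end in $U$. The event $i\in U$ confines $R$ to an interval of length $|z_i|$, and the event $e\in\partial U$ confines it to an interval of length at most $g_e$. Taking expectations, we find a value of $R$ with
\begin{equation}\label{eq:cut}
R\Big(\sum_{i\in U}|z_i|+\sum_{e\in\partial U}w_e(1+g_e)\Big)\le\epsilon^3\Big(\|z\|^2+\sum_ew_e(g_e+g_e^2)\Big)=O(\epsilon^3m).
\end{equation}
Fix this $R$ and let $t=\lceil R\rceil\le2R$. Write $L^*=L_0+L_1+L_2$, where $L_j$ consists of the edges with $j$ ends in $U$. We keep $L_0$, delete $L_1$, and replace $L_2$ by a forest $L_2'$ on $U$. Outside $U$ we set $v=z$.

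Let $d=L_2z$, $D=z^TL_2z$, and $q=\|d\|_1/2$. Then $q\le\sum_{e\in L_2}w_eg_e\le\sqrt{|L_2|D}$. If $d=0$, set $L_2'=L_2$ and $v=0$ on $U$. Otherwise let $\sigma=\min(q/|L_2|,\,2R)$, set $v_i=\frac\sigma2\sign(d_i)$ on $U$, and give $L_2'$ the weights $f/\sigma$, where $f$ is the flow of Proposition~\ref{prop:flow} for $d$. In both cases
\[
L_2'v=d,\qquad v^TL_2'v\le D,\qquad 0\le|L_2'|-|L_2|\le O(\epsilon^2m).
\]
To check the last two claims when $d\neq0$, note that $v^TL_2'v=q\sigma\le q^2/|L_2|\le D$. Also $|L_2'|=q/\sigma\ge|L_2|$, with equality unless $\sigma=2R$, and in that case $|L_2'|\le D/(4R^2)=O(\epsilon^2m)$.

The graph $L=L_0+L_2'$ is a forest, and $|v_i|\le\min(|z_i|,R)$ for all $i$. Thus $\rho\|v\|^2+v^TLv\le\OPT_\rho$. The residual $s-v-Lv$ equals $z-v+L_1z$, which has $\ell_1$ norm $O(\epsilon^3m/t)$ by \eqref{eq:cut}. Finally, \eqref{eq:cut} bounds $|L_1|$, so $\big||L|-m\big|=O(\epsilon^2m)$. Both penalties are therefore $O(\epsilon m)$.
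\end{proof}

\begin{lemma}\label{lem:dp}
For fixed $\epsilon$, one can compute in polynomial time an integer $t\le t_{\max}$ and a rational pair $(L,v)$ with $\Psi_t(L,v)\le\OPT_\rho+O(\epsilon m)$.
\end{lemma}
\begin{proof}
We try every $t\le t_{\max}$ and keep the pair with the smallest $\Psi_t$. So it suffices to consider the value of $t$ from Lemma~\ref{lem:range}.

\emph{Discretization.} Let $\eta=\epsilon^3/t$, and let $\Gamma=\eta\mathbb Z\cap[-t,t]$ be the set of {\em levels}. Its size does not depend on $n$. Given $v$, let $\ell_i\in\Gamma$ be $v_i$ rounded toward zero, and define
\[
\widetilde\Psi(L,v)=\rho\|v\|^2+\ell^TL\ell+\frac t{\epsilon^2}\,\|s-v-L\ell\|_1+\frac1\epsilon\,\big||L|-m\big| .
\]
If $|L|\le2m$, then $|v^TLv-\ell^TL\ell|=O(t\eta m)$ and $\|L(v-\ell)\|_1=O(\eta m)$. Hence $|\widetilde\Psi-\Psi_t|=O(\epsilon m)$.

The pair of Lemma~\ref{lem:range} has $|L|\le2m$, and its graph is bipartite. Round its weights down to multiples of $\omega=\epsilon^3m/(t^2n^2)$. This removes weight at most $\epsilon^3m/t^2$ and changes $L\ell$ by at most $4\epsilon^3m/t$ in $\ell_1$ norm. Next round each $v_i$ toward zero to a multiple of $\epsilon\eta/n$. This leaves $\ell$ unchanged, does not increase $\|v\|$, and moves $v$ by at most $\epsilon\eta\le\epsilon^3m/t$ in $\ell_1$ norm. The rounded pair therefore has $\widetilde\Psi\le\OPT_\rho+O(\epsilon m)$.

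\emph{Local choices.} A {\em choice} for node $i$ consists of a side (left or right), a value $v_i\in(\epsilon\eta/n)\mathbb Z\cap[-t,t]$, and a number $W_{i\alpha}\in\omega\mathbb Z\cap[0,2m]$ for each $\alpha\in\Gamma$. The number $W_{i\alpha}$ stands for the total weight from $i$ to nodes of level $\alpha$ on the other side. The cost of the choice is
\[
\rho v_i^2+\frac12\sum_\alpha W_{i\alpha}(\ell_i-\alpha)^2+\frac t{\epsilon^2}\Big|s_i-v_i-\sum_\alpha W_{i\alpha}(\ell_i-\alpha)\Big| .
\]
Choices for all nodes determine two tables,
\[
X_{\alpha\beta}=\sum_{i\text{ left},\ \ell_i=\alpha}W_{i\beta},\qquad Y_{\alpha\beta}=\sum_{j\text{ right},\ \ell_j=\beta}W_{j\alpha}.
\]
Call the choices {\em consistent} if $X=Y$ and $\sum_{\alpha,\beta}X_{\alpha\beta}\le2m$. The rounded pair gives consistent choices. Conversely, consistent choices are realized by the bipartite graph with weights
\[
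w_{ij}=\frac{W_{i\ell_j}W_{j\ell_i}}{X_{\ell_i\ell_j}}\qquad(i\text{ left},\ j\text{ right},\ 0/0=0).
\]
Indeed, in this graph the weight from any node $i$ to level $\alpha$ of the other side is exactly $W_{i\alpha}$. For any bipartite graph with this property, $\widetilde\Psi$ equals the sum of the costs plus $\epsilon^{-1}|\sum_{\alpha,\beta}X_{\alpha\beta}-m|$.

\emph{Dynamic program.} Process the nodes in order. For each pair of partial tables $(X,Y)$ with entries at most $2m$, store the cheapest choices that produce it. There are at most $(2t^2n^2/\epsilon^3+1)^{2|\Gamma|^2}$ such pairs, and each node has polynomially many choices. So we find consistent choices minimizing $\widetilde\Psi$ in polynomial time. The graph that realizes them has $\Psi_t\le\widetilde\Psi+O(\epsilon m)\le\OPT_\rho+O(\epsilon m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ptas}]
For small $\epsilon$, the pair of Lemma~\ref{lem:dp} satisfies the hypothesis of Lemma~\ref{lem:repair}. We obtain $L'\in\Lm$ with $F_\rho(L')\le(1+O(\epsilon))\OPT_\rho$. Let $z'$ be its equilibrium. The linear system
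\[
\sum_ew_e(\chi_e^Tz')\chi_e=s-z',\qquad\sum_ew_e=m,\qquad w\ge0
\]
is feasible. Its equations have rank at most $n$, since every $\chi_e$ sums to zero. A basic feasible solution can be found in polynomial time and has at most $n$ edges. It has equilibrium $z'$, so by \eqref{eq:obj} it has the same objective value as $L'$.
\end{proof}

\section{Conclusion}
\label{sec:concl}
When the innate opinions are known and only the total weight is constrained, a forest is optimal for every weighting of polarization against disagreement. The difficulty of finding it depends on the weighting. Equal weights admit an explicit linear-time solution. Every other fixed positive rational weight gives a strongly NP-hard problem that has a PTAS.

Several questions remain. The exponent of $n$ in our scheme is $\exp(O(1/\epsilon^3))$. Can it be made independent of $\epsilon$? Theorem~\ref{thm:forest} covers polarization alone, but Theorems~\ref{thm:hard} and~\ref{thm:ptas} do not. What is the complexity of that case? Finally, is there a PTAS when only a given set of links may be used?

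\end{document}
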